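# Uniform limits of the relaxed Chebyshev pseudo-spectral method for optimal control of Burgers' equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed Chebyshev pseudo-spectral method imposes the optimality system of Burgers' equation at the interior nodes, up to a tolerance. Its limits have previously been identified when the time derivatives converge uniformly. In this study all uniform limits are determined, for smooth data, a control acting on the whole interval, and tolerances that tend to zero at most polynomially fast. They are exactly the continuous pairs that satisfy the state equation and the side conditions, and whose adjoint residual is symmetric about the middle of the time interval. In particular, the scheme set up for one time-independent target has solutions converging to an optimal solution for any other. Convergence in the Hölder norm $C^\gamma$ forces the full optimality system if and only if $\gamma\ge 1/8$.

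## 1 Introduction

Optimal control problems for evolution equations are often solved by discretizing their optimality conditions. When the computed states and controls settle down under refinement, one would like to conclude that the limit satisfies those conditions. For nonlinear equations this is delicate, because oscillations of vanishing amplitude can leave a trace in the products.

Volkwein [15] and Tröltzsch and Volkwein [14] studied distributed control of Burgers' equation. For pseudo-spectral methods in the control of ordinary differential equations, Gong, Kang and Ross [6] proved convergence of a relaxed scheme under a convergence assumption on derivatives of the interpolants. Kang [9] replaced this assumption by additional constraints, and Hager et al. [7] obtained local rates for Gauss collocation. Garg et al. [5] traced the oscillation of Lobatto costates to a null space of the discrete adjoint equation, which Zou and Jiang [16] removed by adding a degree of freedom.

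The closest work is that of Mohammadizadeh, Tehrani and Noori Skandari [13]. They applied the Chebyshev pseudo-spectral (CPS) method in both space and time to the optimality system of Burgers' equation. Their analysis concerns a relaxed system, [13, (30)], in which the differential equations are imposed at interior nodes only. Their Theorem 4 identifies the limit when the time derivatives converge uniformly.

We ask what the limits of this system are when only the states and controls converge uniformly. For smooth data and a control acting on the whole interval, we give a complete answer.

- The state equation survives in the limit, and so does the part of the adjoint equation that is odd about the middle of the time interval (Theorem 1).
- Nothing else survives: every continuous pair satisfying these equations and the side conditions is a limit (Theorem 3).
- At degree $N$, convergence of the time derivatives can be replaced by the growth bound $o(N^{7/4})$, or by convergence of the functions in $C^{1/8}$ (Theorem 2). Both exponents are sharp.

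To our knowledge, neither the limit set nor these thresholds were known. The cause is a pair of parasitic modes, one in the state and one in the adjoint, with amplitude $N^{-1/4}$ and spatial frequency of order $N^{1/2}$. Their time profiles are mirror images, so their product is even.

The fact that small fast oscillations can produce a finite area term is familiar from Kurzweil and Jarník [10] and Lyons [12]. Hairer and Maas [8] found a related correction in approximations of stochastic Burgers equations. We also use Chebyshev coefficient recurrences as in Clenshaw [2], collective compactness as in Anselone [1], and the backward uniqueness method of Lions and Malgrange [11].

Section 2 states the problem, and Section 3 describes the discrete system and its parasitic modes. Section 4 passes to the limit, and Section 5 constructs the approximating sequences. Examples and conclusions follow in Sections 6 and 7.

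## 2 Optimal control problem and optimality conditions

Let $Q=(-1,1)\times(0,\pi)$ and $\nu,\alpha>0$. We minimize
$$J[y,u]=\frac12\iint_Q (y-z)^2+\frac\alpha2\iint_Q u^2$$
subject to $y_t+yy_x-\nu y_{xx}=u$, with Dirichlet conditions and initial value $y_0$. Any rectangle $(0,T)\times(a,b)$ reduces to $Q$ by scaling the variables and parameters. Throughout,
$$z\in C^\infty(\bar Q),\qquad y_0\in C^\infty[0,\pi],\qquad y_0(0)=y_0(\pi)=0 .$$

An optimal control exists, and every optimal control has the form $u=-p/\alpha$, where $y$ and $p$ are continuous on $\bar Q$ and satisfy (see [14, 15])
$$\mathcal R_1(y,p):=y_t-\nu y_{xx}+yy_x+p/\alpha=0,\qquad \mathcal R_2(y,p):=p_t+\nu p_{xx}+yp_x+y-z=0,\tag{1}$$
$$y(-1,\cdot)=y_0,\qquad p(1,\cdot)=0,\qquad y=p=0\ \text{ at } x=0,\pi.\tag{2}$$

Unless stated otherwise, functions on $\bar Q$ are extended to be odd and $2\pi$-periodic in $x$. Let $Sf$ solve $q_t-\nu q_{xx}=f$, $q(-1)=0$. Let $S^*f$ solve $-q_t-\nu q_{xx}=f$, $q(1)=0$. For bounded $f$, the functions $Sf$ and $\partial_xSf$ are Hölder continuous. If $f$ is Hölder continuous, then $\partial_x^2Sf$ is continuous. The same holds for $S^*$.

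Suppose a continuous pair satisfies (2) and $\mathcal R_1=0$ in distributions, with $yy_x=(y^2/2)_x$. By uniqueness for the heat equation,
$$y=e^{\nu(t+1)\partial_x^2}y_0-\partial_xS(y^2/2)-S(p/\alpha).$$
Hence $y$ is Hölder continuous, and then $y_x$ is continuous. Thus $yp_x:=(yp)_x-y_xp$ is a well-defined distribution.

**Definition 1.** A pair $(y,p)\in C(\bar Q)^2$ is a *half-solution* if it satisfies (2) and $\mathcal R_1(y,p)=0$, and its *defect* $\zeta=\mathcal R_2(y,p)\in\mathcal D'(Q)$ is even in $t$.

## 3 The relaxed CPS system and its parasitic modes

Put $\theta_i=i\pi/N$, $t_i=\cos\theta_i$ and $x_j=\frac\pi2(1-\cos\theta_j)$ for $0\le i,j\le N$. Let $\mathbb P_N$ denote the polynomials of degree at most $N$. Fix tolerances $\delta_N\to0$ with $\delta_N\ge N^{-m_0}$ for some $m_0$ and all large $N$. The *relaxed system* asks for real polynomials $Y^N,P^N$, of degree at most $N$ in each variable, such that
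$$\begin{cases}|\mathcal R_l(Y^N,P^N)(t_i,x_j)|\le\delta_N, & l=1,2,\quad 1\le i,j\le N-1,\\ \text{(2) holds at the nodes with error at most }\delta_N .\end{cases}\tag{3}$$
This is [13, (30)] in our variables. The tolerance there is $\frac{\sqrt N}{2N-1}W(\frac1{2N-1})$, where $W$ is a modulus of continuity. It is at least $cN^{-3/2}$, so it is admissible.

We write $s(t)=\sqrt{1-t^2}$, $w(x)=\sqrt{x(\pi-x)}$ and $\lambda_k=\nu k^2$. Constants $C$ do not depend on $N$, and $O(N^{-\infty})$ means $O(N^{-m})$ for every $m$. A double prime halves the first and last terms of a sum. Set
$$\langle f,g\rangle_N=\frac2N{\sum_{i=0}^N}{}''f(t_i)\overline{g(t_i)},\qquad |f|_N^2=\langle f,f\rangle_N .$$
Let $T_n$ be the Chebyshev polynomials. For $q=\sum''_{0\le n\le N}c_nT_n$ we have $|q|_N^2=\sum''|c_n|^2$. We denote by $q^\sharp$ the part of this expansion with $n>N/2$. Since $\sin(N+1)\theta_i=-\sin(N-1)\theta_i$, at the nodes we have
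$$s\,(q'+\lambda q)=\sum_{n=1}^{N-1}\Big[nc_n+\frac\lambda2(c_{n-1}-c_{n+1})\Big]\sin n\theta .\tag{4}$$
The sines in (4) are orthonormal for $\langle\cdot,\cdot\rangle_N$.

**Lemma 1.** *For $q\in\mathbb P_{N-1}$ and real $\lambda$,*
$$|sq'|_N^2+\lambda^2|sq|_N^2\le|s(q'+\lambda q)|_N^2+|\lambda|\,|q|_N^2,\qquad |q^\sharp|_N\le\tfrac2N|sq'|_N .$$

*Proof.* Take the squared norm of (4). Since $c_N=0$, the cross term is
$$\lambda\operatorname{Re}\sum_{n=1}^{N-1} nc_n(\bar c_{n-1}-\bar c_{n+1})=\lambda\operatorname{Re}\sum_{n=1}^{N-1}c_n\bar c_{n-1}.$$
Its modulus is at most $|\lambda||q|_N^2$. The second inequality follows from $|sq'|_N^2=\sum n^2|c_n|^2$. ∎

For $\lambda>0$, let $K_n(\lambda)=\frac12\int_{\mathbb R}e^{-\lambda\cosh\tau+n\tau}d\tau$ be the Macdonald function. The *parasitic mode* is
$$E_\lambda={\sum_{n=0}^N}{}''e_nT_n,\qquad e_n=K_n(\lambda)/K_N(\lambda).$$

**Lemma 2.** *Let $N\geq4$ and $\mu=\lambda/N$.*

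*(i) $E_\lambda'+\lambda E_\lambda=0$ at $t_1,\dots,t_{N-1}$.*

*(ii) We have $0<e_n\le1$, $\sum e_n\le C(1+\mu)$ and $|E_\lambda|_N\le2|E_\lambda^\sharp|_N$. If $\lambda\le\nu N^{4/3}$, then $e_n=O(N^{-\infty})$ uniformly for $n\le3N/4$.*

*(iii) $|sE_\lambda|_N\le\frac2{1+\mu}|E_\lambda|_N\le C(1+\mu)^{-1/2}$.*

*(iv) If $\lambda/N\to\mu_*\in(0,\infty)$ and $\sigma=\mu_*/\sqrt{1+\mu_*^2}$, then, uniformly in $i$,*
$$E_\lambda(t_i)=(-1)^i\frac{\sqrt{1-\sigma^2}}{2(1-\sigma t_i)}+o(1).$$

*Proof.* The recurrence $K_{n+1}-K_{n-1}=\frac{2n}\lambda K_n$ and (4) give (i).

The sequence $K_n$ is even and log-convex in $n$, so it increases for $n\ge0$. For $n\ge N/2$ the recurrence gives $e_{n+1}\ge(1+1/\mu)e_{n-1}$. These two facts prove (ii).

By (i), $\lambda|sE_\lambda|_N=|sE_\lambda'|_N\le N|E_\lambda|_N$. Together with (ii), this gives (iii).

The ratios $\rho_n=K_{n+1}/K_n$ increase and satisfy $\rho_n-1/\rho_{n-1}=2n/\lambda$. Hence $2n/\lambda\le\rho_n-1/\rho_n\le2(n+1)/\lambda$. It follows that $e_{N-j}\to r^j$, where $r\in(0,1)$ and $1/r-r=2/\mu_*$. By the geometric bound above, this convergence holds in $\ell^1$. Finally, $T_{N-j}(t_i)=(-1)^i\cos j\theta_i$ and
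$$\frac12+\sum_{j\ge1}r^j\cos j\theta=\frac{1-r^2}{2(1-2r\cos\theta+r^2)},\qquad \frac{2r}{1+r^2}=\sigma .$$
This proves (iv). ∎

## 4 The convergence analysis

We use the quadrature $\Sigma f=\frac\pi N\sum_{j=1}^{N-1}w(x_j)f(x_j)$ and the frequency cutoff $M=N^{2/3}$.

**Lemma 3.** *(i) $|\Sigma f-\int_0^\pi f|\le CN^{-1}\|f\|_{W^{1,1}}$.*

*(ii) $\sum_{|k|\le N}|\Sigma(fe^{-ikx})|^2\le C\,\Sigma|f|^2$.*

*(iii) For fixed $\psi\in C_c^\infty(0,\pi)$, $|k|\le M$ and $q\in\mathbb P_N$, the quadrature error for $\psi e^{-ikx}q$ is $O(N^{-\infty})\|q\|_\infty$.*

*Proof.* After the substitution $x=\frac\pi2(1-\cos\theta)$, $\Sigma f$ is a Riemann sum for $\int fw\,d\theta$. This gives (i).

For a trigonometric polynomial $g$ of degree $N$, part (i) gives $\Sigma|g|^2\le C\int_0^{2\pi}|g|^2$. Part (ii) is the dual inequality.

The $m$th derivative of $\psi e^{-ikx}w$ is $O(N^{2m/3})$, so this function is within $O(N^{-\infty})$ of $\mathbb P_{N-1}$. The Lobatto rule for the measure $dx/w$ is exact on $\mathbb P_{2N-1}$, which proves (iii). ∎

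**Theorem 1.** *If solutions of (3) converge uniformly on $\bar Q$ to $(y,p)$ along a sequence $N\to\infty$, then $(y,p)$ is a half-solution.*

*Proof.* Conditions (2) pass to the limit because the nodes become dense. We drop the superscript $N$. Fix real $\psi,\chi\in C_c^\infty(0,\pi)$ with $\chi=1$ on $\operatorname{supp}\psi$, and a compact interval $I\subset(0,\pi)$ containing $\operatorname{supp}\chi$.

*Step 1: bounds at the interior times.* Apply the Bernstein and Markov inequalities to the difference between $(Y,P)$ and a fixed late member of the sequence. This gives $\epsilon_N\to0$, with $\epsilon_N\ge1/N$, such that
$$s|Y_t|+w|Y_x|\le\epsilon_NN,\qquad |Y_t|\le\epsilon_NN^2,\tag{5}$$
and likewise for $P$.

Fix $0<i<N$ and write $s=s(t_i)\ge2/N$. By (3), $w|Y_{xx}|\le C\epsilon_NN/s$ at the interior spatial nodes. Since $w^2Y_{xx}^2\in\mathbb P_{2N-2}$, the Lobatto rule gives $\int wY_{xx}^2dx\le C(\epsilon_NN/s)^2$. The same argument applies to $P$. By interpolation,
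$$\|(Y,P)\|_{H^2(I)}+\|(Y,P)\|_{H^1(I)}^2+\|(YY_x,YP_x)\|_{W^{1,1}(I)}\le C\epsilon_NN/s .\tag{6}$$

Let $v=\psi Y$ and $\tilde v=\chi P$, extended by zero to $(0,2\pi)$. Let $v_k,\tilde v_k$ be their Fourier coefficients in the basis $e^{ikx}/\sqrt{2\pi}$. Put $F_k=v_k'+\lambda_kv_k$ and $\tilde F_k=\tilde v_k'-\lambda_k\tilde v_k$. For $|k|\le M$ and every $t$, Lemma 3(iii) gives
$$\sqrt{2\pi}F_k=\Sigma\big(\psi e^{-ikx}(\mathcal R_1-YY_x-P/\alpha)\big)-\nu\!\int(2\psi'Y_x+\psi''Y)e^{-ikx}dx+O(N^{-\infty}).\tag{7}$$
An analogous formula holds for $\tilde F_k$. Below, sums over $k$ run over $0<|k|\le M$. We claim that at $t_i$
$$\sum_k\big(|F_k|^2+|\tilde F_k|^2\big)\le \frac{CN}s,\qquad \sum_k\frac{|F_k|^2}{k^2}\le \frac C{s^2}.\tag{8}$$

The first bound follows from (7) and Lemma 3(ii). Indeed, Lemma 3(i) and (6) give
$$\Sigma(\psi^2Y_x^2)+\Sigma(\chi^2P_x^2)\le CN/s+CN^{-1}(N/s)^{3/2}\le CN/s .$$
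The second follows by duality. For $g\in H^1$, Lemma 3(i) and (6) give
$$|\Sigma(\psi gYY_x)|\le\tfrac12\Big|\int(\psi g)_xY^2\Big|+\frac Cs\|g\|_{H^1}\le \frac Cs\|g\|_{H^1},$$
and the other terms of (7) are bounded in $H^{-1}$.

*Step 2: testing the equations.* Let $\varphi(t)$ be a real polynomial divisible by $(1-t^2)^2$, and put $\eta=\varphi/s$. Such functions $\eta$ approximate every element of $C_c^\infty(-1,1)$ in $C^1$, and oddness can be preserved.

Apply $\frac\pi N\sum_i\varphi(t_i)\Sigma(\psi\,\cdot)$ to the residuals. The result tends to zero by (3). The term containing $z$ is a Riemann sum. In the other linear terms we replace $\Sigma$ by the integral using Lemma 3(iii), and the time quadrature is exact for large $N$. In the quadratic terms the same replacement costs $O(\epsilon_N)$, by Lemma 3(i) and (6).

Since $\int\psi YY_x=-\frac12\int\psi'Y^2$, we obtain $\mathcal R_1(y,p)=0$. In particular, $y_x$ is continuous. The second equation gives
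$$B_N:=\frac\pi N\sum_i\varphi(t_i)\int v\tilde v_x\,dx\ \longrightarrow\ -\langle p_t+\nu p_{xx}+y-z,\eta\psi\rangle .\tag{9}$$
By (6), the frequencies $|k|>M$ contribute at most $CM^{-3}\epsilon_N^2N^2=o(1)$ to $B_N$. Hence
$$B_N=\frac\pi2\sum_k ik\langle\tilde v_k,\varphi v_k\rangle_N+o(1).$$

*Step 3: removing the parasitic modes.* Matching the coefficient of $T_N$, write
$$v_k=G_k+v_k^0,\qquad \tilde v_k=\tilde G_k+\tilde v_k^0,\qquad G_k=a_kE_{\lambda_k}(t),\qquad \tilde G_k=\tilde a_kE_{\lambda_k}(-t),$$
with $v_k^0,\tilde v_k^0\in\mathbb P_{N-1}$. For families indexed by $k$, let $\|f\|^2=\sum_k|f_k|_N^2$. By (8), $\|sF\|+\|s\tilde F\|\le C\sqrt N$. Lemmas 1 and 2(i) give
$$|(v_k^0)^\sharp|_N\le\frac2N\big(|sF_k|_N+\sqrt{\lambda_k}\,|v_k^0|_N\big),\tag{10}$$
and the same inequality with tildes. Therefore, by Lemma 2(ii),
$$\|G\|\le2\|v^\sharp\|+CN^{-1/2}+CMN^{-1}(1+\|G\|).$$
Uniform convergence implies $\|v^\sharp\|\to0$. Thus $\|G\|\to0$, and similarly $\|\tilde G\|\to0$. In particular, $\|v^0\|$ and $\|\tilde v^0\|$ are bounded. Lemma 1 and (8) now give
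$$\sum_k\lambda_k|sv_k^0|_N^2\le\sum_k\lambda_k^{-1}|sF_k|_N^2+\|v^0\|^2\le C.\tag{11}$$

*Step 4: the limit of the product.* We split
$$\langle\tilde v_k,\varphi v_k\rangle_N=\langle\tilde v_k,\varphi v_k^0\rangle_N+\langle\tilde v_k^0,\varphi G_k\rangle_N+\langle\tilde G_k,\varphi G_k\rangle_N .$$

The first term converges for each fixed $k$. By (11), its contribution to $B_N$ from $|k|>L$ is at most $C(\sum_{|k|>L}|\tilde v_k|_N^2)^{1/2}$. This tends to zero as $L\to\infty$, uniformly in $N$, because the functions $\tilde v(t,\cdot)$ lie in a compact subset of $L^2$. The total contribution of the first term therefore tends to
$$-\iint\eta(\psi y)_xp=\langle yp_x,\eta\psi\rangle .$$

In the second term, $\varphi\,(\tilde v_k^0-(\tilde v_k^0)^\sharp)$ has degree at most $3N/4$ for large $N$. By Lemma 2(ii), it contributes $O(N^{-\infty})$. By (10) and Lemma 2(iii), the rest contributes at most
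$$C\sum_k\frac{|k|}{N+\lambda_k}\big(|s\tilde F_k|_N+|k|\,|\tilde v_k^0|_N\big)|G_k|_N\le C\big(N^{-1/2}\|s\tilde F\|+\|\tilde v^0\|\big)\|G\|\to0 .$$

Comparison with (9) shows that the defect satisfies
$$\langle\zeta,\eta\psi\rangle=-\frac\pi2\lim_{N\to\infty}\sum_k ik\,\tilde a_k\overline{a_k}\;\frac2N\sum_{i=1}^{N-1}\varphi(t_i)E_{\lambda_k}(t_i)E_{\lambda_k}(-t_i).\tag{12}$$
The nodes are symmetric, so the inner sum vanishes when $\varphi$ is odd. Hence $\zeta$ is even. ∎

Formula (12) also shows when the defect vanishes. Define
$$r_N=\min\Big\{\max_{0<j<N}|\mathcal R_1(1,x_j)|,\ \|Y^N_t(1,\cdot)\|_\infty\Big\},\qquad \tilde r_N=\min\Big\{\max_{0<j<N}|\mathcal R_2(-1,x_j)|,\ \|P^N_t(-1,\cdot)\|_\infty\Big\}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose that $r_N\tilde r_N=o(N^{7/2})$. Then $(y,p)$ solves (1)–(2). This condition holds if the sequence converges in $C^{1/8}(\bar Q)^2$.*

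*Proof.* Let $q=\sum''c_nT_n\in\mathbb P_N$ and $F=q'+\lambda q$. At the nodes, $(1+t)T_N=T_N+T_{N-1}$. Pairing $F$ with this function gives
$$(N+\lambda)c_N+\lambda c_{N-1}=\frac2NF(1)+\frac2N\sum_{i=1}^{N-1}(-1)^i(1+t_i)F(t_i).$$
Take $q=v_k$. Then $c_N=a_k$, and $|c_{N-1}-e_{N-1}a_k|\le|(v_k^0)^\sharp|_N$ with $e_{N-1}>0$. Consequently
$$|a_k|\le|(v_k^0)^\sharp|_N+\frac{2|F_k(1)|}{N(N+\lambda_k)}+\frac4{N^2}\sum_{i=1}^{N-1}|F_k(t_i)| .\tag{13}$$

By (8), the last term has $\ell^2_k$ norm at most $CN^{-2}\sum_i(N/s(t_i))^{1/2}\le CN^{-1/2}$.

The middle term has $\ell_k^2$ norm at most $C(r_NN^{-2}+N^{-1})$. For the first entry in the definition of $r_N$, this follows from (7), (5) and Lemma 3(ii). For the second entry, it follows from $F_k(1)=v_k'(1)+\lambda_kv_k(1)$.

Put $\mu_k=\lambda_k/N$. From (10) and (13) we get
$$|a_k|\le A_k+N^{-1/2}(1+\mu_k)^{1/2}\gamma_k,\qquad \|A\|_{\ell^2}\le Cr_NN^{-2},\qquad\|\gamma\|_{\ell^2}\le C .$$
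Reflection in time gives the same statement with tildes. By Lemma 2(iii), the sum in (12) has modulus at most
$$C\sqrt N\sum_k\frac{|a_k||\tilde a_k|}{(1+\mu_k)^{1/2}}\le C\big(\sqrt N\|A\|_{\ell^2}\|\tilde A\|_{\ell^2}+\|A\|_{\ell^2}\|\tilde\gamma\|_{\ell^2}+\|\gamma\|_{\ell^2}\|\tilde a\|_{\ell^2}\big).$$
The first term tends to zero by hypothesis, and the second by (5). The third tends to zero because $\|\tilde a\|_{\ell^2}\le\sqrt2\|\tilde G\|$. Thus $\zeta=0$.

For the last assertion, let $[q]_\gamma$ denote the Hölder seminorm of $q\in\mathbb P_N$. The polynomial $(q(t)-q(1))/(1-t)$ is bounded by $N^{7/4}[q]_{1/8}$ on $[-1,1-N^{-2}]$. Chebyshev's extremal inequality and the bound $T_N(1+2N^{-2})\le C$ give, together with reflection,
$$|q'(\pm1)|\le CN^{7/4}[q]_{1/8}.\tag{14}$$
Apply (14) after subtracting a fixed late member of the sequence. Convergence in $C^{1/8}$ then gives $r_N,\tilde r_N=o(N^{7/4})$. ∎

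## 5 Construction of the approximating sequences

We first close the scalar discrete equation at one endpoint. Let $S_\lambda f(t)=\int_{-1}^te^{-\lambda(t-\tau)}f(\tau)\,d\tau$.

**Lemma 4.** *Let $\lambda\ge\nu$. Given $q_0$ and values $f(t_i)$ for $0\le i<N$, there is a unique $q\in\mathbb P_N$ with $q(-1)=q_0$ and $q'+\lambda q=f$ at these nodes. Write $q=q_0J_\lambda+S_{N,\lambda}f$. Then*
$$\|S_{N,\lambda}f\|_\infty\le C\lambda^{-7/8}\max_i|f(t_i)|,\qquad [S_{N,\lambda}f]_{1/8}\le C\lambda^{-3/4}\max_i|f(t_i)|,$$
$$|J_\lambda|\le2,\qquad|J_\lambda'|\le3\lambda,\qquad|J_\lambda-e^{-\lambda(t+1)}|\le C\lambda/N^2 .$$
*If $\lambda$ is fixed, the data $f^N$ are bounded, $f$ is continuous and $|f^N-f|_N\to0$, then $S_{N,\lambda}f^N\to S_\lambda f$ uniformly.*

*Proof.* Let $F\in\mathbb P_N$ interpolate the data, with $F(-1)=0$, and let $\omega=(1-t)T_N'$. The nodal equations say that $q'+\lambda q=F-a\omega$ for a scalar $a$. The unique polynomial solution of this equation is $\int_{-\infty}^te^{-\lambda(t-\tau)}(F-a\omega)\,d\tau$. Thus the initial condition reads
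$$\int_{-\infty}^{-1}e^{\lambda(\tau+1)}(F-a\omega)\,d\tau=q_0 .$$
This determines $a$, because $\omega$ has no zero on $(-\infty,-1]$. Moreover, $q=q_0e^{-\lambda(t+1)}+S_\lambda F-aS_\lambda\omega$. Since $|\omega|\le2N^2$ on $[-1,1]$ and $\omega$ has a uniformly bounded primitive there,
$$\|S_\lambda\omega\|_\infty\le\min(C,2N^2/\lambda),\qquad\|(S_\lambda\omega)'\|_\infty\le4N^2 .\tag{15}$$

If $f=0$ and $q_0=1$, then $|a|\le\lambda/(2N^2)$, because $|\omega|\ge2N^2$ on $(-\infty,-1]$. This proves the bounds on $J_\lambda$.

Now let $q_0=0$ and $\max|f(t_i)|\le1$. On $(-\infty,-1]$, the absolute values of the Lagrange polynomials sum to $|T_N|$, and the one belonging to the node $-1$ is at least $1$. Hence $|F|\le|T_N|-1$ there. On the same half-line, $|\omega|\ge N|T_N|$ and $|\omega|\ge2|T_N'|$. Integration by parts gives
$$\int_{-\infty}^{-1}e^{\lambda\tau}(|T_N|-1)\,d\tau=\frac1\lambda\int_{-\infty}^{-1}e^{\lambda\tau}|T_N'|\,d\tau .$$
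Therefore $|a|\le\min(1/N,1/\lambda)$. By (15), $[aS_\lambda\omega]_{1/8}\le C|a|N^{1/4}\le C\lambda^{-3/4}$.

The Marcinkiewicz inequality [17, Ch. X] gives $\|F\|_{L^8(-1,1)}\le C\max_i|F(t_i)|$. Hence $\|S_\lambda F\|_\infty\le C\lambda^{-7/8}$ and $\|(S_\lambda F)'\|_{L^8}\le C$. The latter implies $[S_\lambda F]_{7/8}\le C$, and interpolation gives $[S_\lambda F]_{1/8}\le C\lambda^{-3/4}$.

Under the last hypothesis of the lemma, $F\to f$ in $L^2$ and $a\to0$. This proves the convergence. ∎

Next we deal with possibly degenerate half-solutions. Let $\mathcal Z$ be the linear span of the functions
$$\zeta_{m,\sigma}(t,x)=\frac{\sin mx}{1-\sigma^2t^2},\qquad m=1,2,\dots,\quad0<\sigma<1 .$$
The functions $(1-\sigma^2t^2)^{-1}$ span a dense subspace of the even continuous functions on $[-1,1]$. Indeed, an even measure annihilating them has all its moments equal to zero.

Let $X$ be the Banach space of odd periodic pairs $(y,p)$ with $y,y_x,p$ continuous. The quadratic map
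$$\Gamma(y,p)=\big(e^{\nu(t+1)\partial_x^2}y_0-S(yy_x+p/\alpha),\ S^*(yp_x+y-z)\big)$$
and its derivatives $\Gamma'(y,p)$ are compact on $X$, by the smoothing properties in Section 2.

**Lemma 5.** *Let $U=(y,p)$ be a half-solution. There is a bounded finite-rank operator $\Theta:X\to\mathcal Z$ with the following property. Arbitrarily close to $U$ in $X$ there are points $U^*$ such that, for some $\zeta^*\in\mathcal Z$, the point $U^*$ is fixed by*
$$\mathcal T(W)=\Gamma(W)-\big(0,S^*(\zeta^*+\Theta(W-U))\big)$$
*and $I-\mathcal T'(U^*)$ is invertible. If the defect of $U$ lies in $\mathcal Z$, one can take $U^*=U$.*

*Proof.* An element $(g,h)$ of the finite-dimensional space $\mathcal N=\ker(I-\Gamma'(U))$ satisfies
$$g_t-\nu g_{xx}+(yg)_x=-h/\alpha,\qquad -h_t-\nu h_{xx}-yh_x=(1+p_x)g,\qquad g(-1)=h(1)=0 .\tag{16}$$
Here $p_xg=(pg)_x-pg_x$. Parabolic regularity gives $g\in L^2H^2\cap H^1L^2$ and $h\in L^2H_0^1\cap H^1H^{-1}$.

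We claim that $(g,h)=0$ if $g$ is orthogonal to $\mathcal Z$ in $L^2(Q)$. In that case $g$ is odd in $t$, so also $g(1)=0$. The energy inequality for $h$ gives $\|h(t)\|_{L^2}^2\le C\int_t^1\|g_x\|_{L^2}^2$.

For $\kappa>0$ put $\phi=e^{\kappa(t+1)}$, $f=e^\phi g$ and
$$b=e^\phi(g_t-\nu g_{xx})=f_t+(-\nu f_{xx}-\phi'f).$$
Since $\phi$ increases, (16) gives $\|b\|^2\le C\|f_x\|^2$ in $L^2(Q)$, with $C$ independent of $\kappa$. The cross term in $\|b\|^2$ gives $\|b\|^2\ge\iint\phi''f^2$. As $\phi''=\kappa\phi'\ge\kappa^2$,
$$\nu\|f_x\|^2=\iint bf+\iint\phi'f^2\le\frac2\kappa\|b\|^2\le\frac C\kappa\|f_x\|^2 .$$
Taking $\kappa$ large gives $g=0$, and then $h=0$. This proves the claim.

Hence some subspace $\mathcal Z_0\subset\mathcal Z$ of dimension $\dim\mathcal N$ is in duality with $\mathcal N$ under the pairing $\iint\zeta g$. Let $\Theta$ be a bounded projection onto $\mathcal N$ followed by an isomorphism onto $\mathcal Z_0$.

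Suppose $(I-\Gamma'(U))(\hat g,\hat h)=(0,S^*\zeta)$ with $\zeta\in\mathcal Z_0$. Then $(\hat g,\hat h)$ solves (16) with $\zeta$ added to the right side of the second equation. For $(g,h)\in\mathcal N$, integration by parts gives
$$\iint\zeta g=-\frac1\alpha\iint\hat hh+\frac1\alpha\iint h\hat h=0,$$
so $\zeta=0$. It follows that $I-\Gamma'(U)+(0,S^*\Theta)$ is injective. By the Fredholm alternative it is invertible.

Now $U-\Gamma(U)=(0,\rho)$, where $\rho$ is continuous, $\rho(1)=0$, and $\rho_t+\nu\rho_{xx}$ is the defect of $U$. By the inverse function theorem, it remains to approximate $\rho$ uniformly by functions $-S^*\zeta^*$ with $\zeta^*\in\mathcal Z$. If the defect lies in $\mathcal Z$, we take it as $\zeta^*$.

In general, Fejér summation reduces the question to a single sine mode $\rho_k(t)\sin kx$. The distribution $\rho_k'-\lambda_k\rho_k$ is even. To see this, test with $\sin kx$ cut off within distance $\varepsilon$ of the boundary. The error is $O(1/\varepsilon)$ times the integral of $|\rho|$ over these strips, and it tends to zero because $\rho$ vanishes on the boundary.

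Thus $\rho_k'-\lambda_k\rho_k=H'$ with $H$ odd and continuous. The function $\rho_k(t)=-\int_t^1e^{\lambda_k(t-\tau)}dH(\tau)$ depends continuously on $H$ in the uniform norm. Approximate $H$ by an odd polynomial, and its derivative by combinations of the functions $(1-\sigma^2t^2)^{-1}$. ∎

**Theorem 3.** *Every half-solution is the uniform limit of solutions $(Y^N,P^N)$ of (3), defined for all large $N$. If its defect lies in $\mathcal Z$, these solutions can be chosen bounded in $C^{1/8}(\bar Q)^2$. They then converge in $C^\gamma$ for every $\gamma<1/8$, and $r_N,\tilde r_N=O(N^{7/4})$.*

*Proof.* It suffices to approximate a point $U^*$ from Lemma 5 by solutions of (3) that are bounded in $C^{1/8}$. A diagonal argument then gives the first assertion, and interpolation and (14) give the last.

*Step 1: spaces.* For $f=\sum_kf_k(t)e^{ikx}$ with continuous coefficients, put
$$\|f\|_r=\sum_k(1+|k|)^r\max_t|f_k(t)| .$$
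Let $A^r$ be the corresponding space of real odd functions. The convolution formula gives
$$\|fg\|_r\le\|f\|_{|r|}\|g\|_r\quad(r\in\mathbb R),\qquad \|fg\|_r\le C(\|f\|_0\|g\|_r+\|f\|_r\|g\|_0)\quad(r\ge0).\tag{17}$$
The coefficients of $y_0$ and $z$ are $O(|k|^{-3})$ and $O(|k|^{-1})$. Thus $y_0\in A^{3/2}$ and $z\in A^{-1/2}$.

We check that $U^*\in X_1:=A^1\times A^1$. Applying the smoothing of $S^*$ twice shows that both components of $U^*$ have bounded $x$-derivatives. The sources in $\mathcal T(U^*)$ are then bounded, so the coefficients of $U^*$ are $O(k^{-2})$. By (17) the sources lie in $A^{-1/2}$, and hence $U^*\in A^{3/2}\times A^{3/2}$.

The map $\mathcal T$ is smooth and compact on $X_1\subset X$, and $I-\mathcal T'(U^*)$ is injective there. So $U^*$ is an isolated fixed point in $X_1$ of Leray–Schauder index $\pm1$.

Applying Lemma 4 to each Fourier mode defines operators $J_N$ and $S_N$. Let $S_N^*$ be the time reflection of $S_N$. Then
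$$\|S_Nf\|_{r+7/4}+\|S_N^*f\|_{r+7/4}\le C\|f\|_r,\qquad\|J_Nf\|_r\le2\|f\|_r .\tag{18}$$

*Step 2: the oscillations.* Write $\zeta^*+\Theta(W-U)=\sum_{l=1}^d\beta_l(W)\zeta_{m_l,\sigma_l}$, with continuous affine functions $\beta_l$. Set
$$k_l=\Big\lfloor\Big(\frac{N\sigma_l}{\nu\sqrt{1-\sigma_l^2}}\Big)^{1/2}+lN^{1/4}\Big\rfloor,\qquad n_l=k_l+m_l,\qquad \hat E_k=E_{\lambda_k}-E_{\lambda_k}(-1)J_{\lambda_k}.$$
The polynomials $\hat E_{k_l}$ and $\hat E_{n_l}$ are uniformly bounded and vanish at $-1$. They solve the homogeneous equation at the interior nodes. By Lemma 4, they obey Lemma 2(iv) with $\sigma=\sigma_l$, uniformly for nodes in compact subsets of $(-1,1]$. Define
$$G=N^{-1/4}\sum_l\hat E_{k_l}(t)\sin k_lx,\qquad \tilde G=(-1)^NN^{1/4}\sum_l\frac{8\beta_l(W)}{(1-\sigma_l^2)\,n_l}\hat E_{n_l}(-t)\sin n_lx .$$
For bounded $W$ we have $\|G\|_r+\|\tilde G\|_r\le CN^{r/2-1/4}$.

Since $|k_l-k_{l'}|\to\infty$ for $l\ne l'$, all frequencies in $G\tilde G_x$ tend to infinity, except in the terms
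$$-(-1)^N\sum_l\frac{4\beta_l(W)}{1-\sigma_l^2}\hat E_{k_l}(t)\hat E_{n_l}(-t)\sin m_lx .$$
These terms are bounded. By Lemma 2(iv), at nodes in compact subsets of $(-1,1)$ they equal
$$-\sum_l\beta_l(W)\zeta_{m_l,\sigma_l}+o(1).\tag{19}$$

*Step 3: discretization in time.* For $W=(V,Z)\in X_1$, put $Y=V+G$, $P=Z+\tilde G$ and
$$\mathcal T_N(W)=\big(J_Ny_0-S_N(YY_x+P/\alpha),\ S_N^*(YP_x+Y-z)\big).$$
At a fixed point, $(Y,P)$ has degree at most $N$ in $t$. It satisfies (2) exactly, and it satisfies (1) at $t_1,\dots,t_{N-1}$.

For bounded $W$, both sources are bounded in $A^{-1/2}$ by (17). For instance,
$$\|V\tilde G_x\|_{-1/2}\le\|V\|_{1/2}\|\tilde G\|_{1/2},\qquad \|G\tilde G_x\|_0\le\|G\|_0\|\tilde G\|_1 .$$
By (18) and Lemma 4, the images under $\mathcal T_N$ are bounded in $A^{5/4}\times A^{5/4}$, and each Fourier coefficient is equicontinuous, uniformly in $N$. Thus the images of a ball under all the maps $\mathcal T_N$ lie in one compact subset of $X_1$.

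Suppose $W_N\to W$ in $X_1$. The terms $VG_x$, $GV_x$, $V\tilde G_x$, $GZ_x$ and $GG_x=(G^2/2)_x$ tend to zero in $A^{-1}$ by (17). Together with (19) and Lemma 4, this shows that each Fourier coefficient of $\mathcal T_N(W_N)$ converges uniformly to that of $\mathcal T(W)$. By compactness, $\mathcal T_N(W_N)\to\mathcal T(W)$ in $X_1$.

Choose a closed ball about $U^*$ containing no other fixed point of $\mathcal T$. For large $N$, the homotopy $\tau\mathcal T_N+(1-\tau)\mathcal T$, $0\le\tau\le1$, has no fixed point on its boundary. Otherwise a subsequence of such points would converge to a fixed point of $\mathcal T$. Degree theory gives a fixed point $W_N$ of $\mathcal T_N$ in the ball, and compactness gives $W_N\to U^*$. From now on $W=W_N$. The corresponding pairs $(Y,P)$ tend uniformly to $U^*$.

These pairs are bounded in $C^{1/8}(\bar Q)^2$. Indeed, $W$ is uniformly Lipschitz in $x$, and its $C^{1/8}$ bound in $t$ follows by summing the estimates of Lemma 4 over $k$. The functions $G$ and $\tilde G$ are $O(N^{-1/4})$, and their gradients are $O(N^{7/4})$ by Markov's inequality. Interpolation bounds them in $C^{1/8}$.

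*Step 4: discretization in space.* At each time node, $V$ either equals $y_0$ or satisfies $\nu V_{xx}=V_t+YY_x+P/\alpha$ in $(0,\pi)$. The corresponding statement holds for $Z$. The Duffin–Schaeffer inequality [4] states that $\|q'\|_\infty\le N^2\max_i|q(t_i)|$ for $q\in\mathbb P_N$. Induction on $m$ therefore shows that the nodal functions are smooth on $[0,\pi]$, with
$$|\partial_x^m(Y,P)(t_i,x)|\le C_mN^m .\tag{20}$$

We improve (20) away from the boundary. Let $\chi_j(x)=\bar\chi_j(N^{1/4}\operatorname{dist}(x,\pi\mathbb Z))$. Here the fixed smooth functions $\bar\chi_j$ vanish near $0$ and equal $1$ on $[1,\infty)$, and $\bar\chi_j=1$ near $\operatorname{supp}\bar\chi_{j+1}$. Then $\|\chi_j\|_r\le CN^{r/4}$ for $r\ge0$. We claim that
$$\|\chi_jW\|_r\le C_jN^{r/2},\qquad0\le r\le1+j/2 .\tag{21}$$

For $j=0$ this follows from (17). By the uniqueness in Lemma 4,
$$\chi_{j+1}V=J_N(\chi_{j+1}y_0)-S_N\big(\chi_{j+1}(YY_x+P/\alpha)+2\nu\chi_{j+1}'V_x+\nu\chi_{j+1}''V\big),$$
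and similarly for $Z$. In the sources, each of $V,Z,Y,P$ may be replaced by its product with $\chi_j$. Repeated integration by parts gives $\|\chi_{j+1}y_0\|_r+\|\chi_{j+1}z\|_r\le CN^{(r+1)/4}$. By (17) and (21), the sources have $A^{j/2}$ norm at most $CN^{j/4+3/4}$. Now (18) gives (21) for $j+1$ at $r=j/2+3/2$. The case $r=0$ is immediate, and interpolation gives the remaining values.

Thus $|\partial_x^m(Y,P)|\le C_mN^{m/2}$ at distance at least $N^{-1/4}$ from the boundary. On the remaining strips, $w\le CN^{-1/8}$. Together with (20), this gives on all of $[0,\pi]$
$$w^m|\partial_x^{m+2}(Y,P)(t_i,\cdot)|\le C_mN^{2+7m/8}.$$
We use the weighted Jackson inequality [3, Ch. 7]:
$$\inf_{q\in\mathbb P_n}\|f-q\|_\infty\le C_mn^{-m}\|w^mf^{(m)}\|_\infty\qquad(n\ge m).$$
It shows that $Y_{xx}(t_i,\cdot)$ and $P_{xx}(t_i,\cdot)$ are within $O(N^{-\infty})$ of $\mathbb P_{N-2}$. Integrate these approximations twice with zero boundary values, and interpolate in time. The resulting polynomials $(Y^N,P^N)$ differ from $(Y,P)$ by $O(N^{-\infty})$ in $C^2(\bar Q)$. Since $\delta_N\ge N^{-m_0}$, they satisfy (3) for all large $N$. ∎

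## 6 Examples

**Example 1 (the wrong target).** Let $\zeta$ be smooth and even in $t$. An optimal state and adjoint for the target $z+\zeta$ form a half-solution for the target $z$, with defect $\zeta$. By Theorem 3, they are a uniform limit of the scheme set up for $z$.

By Theorems 1 and 3, the whole set of uniform limits depends only on the part of $z$ that is odd in $t$. For fixed $y_0$, $\nu$ and $\alpha$, it is therefore the same for all smooth time-independent targets. This applies to Examples 1 and 4 of [13], the two with continuous initial data.

**Example 2 (sharpness).** For any admissible data, take $\zeta=\zeta_{1,1/2}$ in Example 1. Theorem 3 gives solutions of (3) that are bounded in $C^{1/8}$, converge in every $C^\gamma$ with $\gamma<1/8$, and have $r_N,\tilde r_N=O(N^{7/4})$. Their limit does not solve (1). Thus the Hölder exponent in Theorem 2 cannot be lowered, and $o(N^{7/2})$ cannot be replaced by $O(N^{7/2})$.

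For $y_0=z=0$ the optimal control is zero, whereas these discrete controls converge uniformly to a nonzero function.

**Example 3 (unbounded cost).** Take $\zeta=n\zeta_{1,1/2}$ in Example 1, and call the limits $(y_n,p_n)$. Suppose a subsequence of $p_n$ were bounded in $L^2(Q)$. The energy inequality would bound $y_n$ in $L^2H^1$. Then $\mathcal R_2(y_n,p_n)=n\zeta_{1,1/2}$ would be bounded in distributions, which is false. Hence $J[y_n,-p_n/\alpha]\to\infty$, and the costs of the uniform limits of (3) are unbounded.

**Remark 1.** The unrelaxed system [13, (20)] also contains the differential equations at $t=\pm1$. By Theorem 2, uniform limits of its solutions do solve (1)–(2). The relaxed and unrelaxed systems are therefore not asymptotically equivalent, contrary to the suggestion following [13, (30)].

One added row of inequalities repairs (3) in this respect. It suffices to require $|\mathcal R_1(1,x_j)|\le N^{3/2}$ for $0<j<N$, because $\tilde r_N=o(N^2)$ by (5).

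## 7 Conclusions

For smooth data, a control acting on the whole interval, and tolerances decaying at most polynomially, the uniform limits of the relaxed CPS system are exactly the half-solutions. The even part of the adjoint equation is lost through the interaction of two parasitic modes. It is recovered under convergence in $C^{1/8}$, or when the endpoint residuals are $o(N^{7/4})$, and both exponents are optimal. Discontinuous data and weaker notions of convergence are not treated here.
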